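# Incentivizing Exploration by Knowing When to Quit

Claude

*Autonomous unpublished manuscript*

Frazier, Kempe, Kleinberg and Kleinberg determined how much a principal must pay myopic agents to explore a Bayesian multi-armed bandit with discount factor $\gamma$. A $\rho$ fraction of the optimal reward can always be obtained by paying a $b$ fraction of it if $\sqrt b+\sqrt{1-\rho}>\sqrt\gamma$, and cannot always be obtained if the inequality is reversed.

We give a short, self-contained proof of this theorem, which also shows that the boundary is achievable. The principal pays for the Gittins index policy until its price crosses a threshold $u$, and then stops paying forever. If she has collected an $a$ fraction of the optimum by then, she pays at most a $\gamma ua$ fraction and loses at most a $\gamma(1-u)(1-a)$ fraction. The square roots come from the inequality of arithmetic and geometric means.

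Additional Key Words and Phrases: multi-armed bandits; incentives; Gittins index; threshold policies

## 1. INTRODUCTION

A platform that learns from its users needs some of them to try unfamiliar options, while each user prefers whatever looks best today. Frazier et al. [2014] model this conflict as a discounted multi-armed bandit (MAB) problem. Each arm pull is made by a new, myopic agent, and a principal who wants him to take an inferior-looking arm must make up the difference in expected reward.

The principal could pay nothing and accept myopic play. She could also finance every step of an optimal policy and earn its reward, OPT. To describe the options in between, call $(\rho,b)$ *achievable* if every instance has a policy that earns at least $\rho\cdot\mathrm{OPT}$ and pays at most $b\cdot\mathrm{OPT}$, both in discounted expectation.

**THEOREM 1.1.** *Fix $\gamma\in(0,1)$. A pair $(\rho,b)\in[0,1]^2$ is achievable if and only if*
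$$\sqrt b+\sqrt{1-\rho}\ \ge\ \sqrt\gamma .$$

This is the main theorem of Frazier et al., together with the case of equality, which their statement leaves undecided.

Our proof analyzes a policy that switches at most once, from optimal play to myopic play. The optimal policy proceeds in *runs*, each on a single arm. During a run the other arms are frozen, and the mean of the active arm stays at least $1-\gamma$ times its Gittins index. The principal can therefore bound every payment in a run before starting it. If the bound is small, she plays the run. If it is large, some arm already has a high mean, so she loses little by quitting. We then set the threshold between the two cases to fit the budget.

### Related Work

The achievability proof of Frazier et al. [2014] has four stages:

1. It relaxes the budget with a Lagrange multiplier.
2. It couples a "time-expanded" policy, which mixes myopic and paid steps, with a bandit problem having a smaller discount factor.
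3. It compares the optima at the two discount factors by randomly censoring arms.
4. It recovers the budget through a limit of mixtures of such policies.

Han et al. [2015] extend this method to agents who value money differently. Our proof uses no relaxation, time expansion or second discount factor, and it replaces the last stage by the choice of a quantile. For the impossibility half, we use the "Diamonds in the Rough" instances of Frazier et al. Our only change there is to analyze finite instances by a direct count.

Our one tool is the classical theory of the index [Gittins and Jones 1974; Gittins et al. 2011], in the "prevailing charge" form due to Weber [1992]. Kleinberg's tutorial [2017] already brings Weber's accounting to incentivized exploration, and is the closest precedent we know. As we recall its proof, it keeps the linear relaxation and the time-expanded policy, and uses indices to analyze that policy. The contribution here is the quitting policy and its analysis.

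## 2. DEFINITIONS AND PRELIMINARIES

There are finitely many arms. Each is an independent Markov chain, possibly with infinitely many states, that moves only when pulled. A pull in state $z$ yields a non-negative reward with finite *mean* $\mu(z)$. Along the successive states $z_0,z_1,\dots$ of an arm, the means form a martingale. We write $\mathbb E_z$ for expectation given $z_0=z$. We imagine all trajectories drawn in advance and revealed by pulling, so that all policies live on one probability space.

A policy chooses arms using the history and its own coins. At time $t$, let $y_t$ be the mean of the chosen arm and $x_t$ the largest mean of any arm. The agent must be paid $x_t-y_t$, so the policy's reward and payment are
$$R=\mathbb E\sum_{t\ge0}\gamma^t y_t,\qquad C=\mathbb E\sum_{t\ge0}\gamma^t(x_t-y_t).$$
Let OPT be the supremum of $R$ over all policies. Under any policy, each arm's mean is a martingale in $t$. Hence OPT is finite, and **$x_t$ is a submartingale**. If $\mathrm{OPT}=0$, myopic play meets every requirement, so we assume $\mathrm{OPT}>0$.

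The *Gittins index* of a state is
$$g(z)=\sup_{\sigma\ge1}\frac{\mathbb E_z\sum_{n<\sigma}\gamma^n\mu(z_n)}{\mathbb E_z\sum_{n<\sigma}\gamma^n},\tag{1}$$
where $\sigma$ ranges over possibly infinite stopping times. The numerator is at most $\mu(z)/(1-\gamma)$, the denominator is at least 1, and $\sigma=1$ is allowed. Therefore
$$(1-\gamma)\,g(z)\ \le\ \mu(z)\ \le\ g(z).\tag{2}$$

A *run* from $z_0$ consists of the pulls in states $z_n$ with $n<\tau$, where
$$\tau=\inf\{n\ge1: g(z_n)\le g(z_0)\}.$$
Its *level* is $g(z_0)$. The policy INDEX repeatedly selects an arm of largest index and plays one run of it. Let $G_t$ be the level of the run that INDEX is playing at time $t$. When a run ends, no arm has an index above that run's level, so
$$G_0\ge G_1\ge G_2\ge\cdots.\tag{3}$$
The symbol $G_t$ always refers to INDEX, even when we analyze another policy.

**LEMMA 2.1 (Gittins; Weber).**

*(a) A run earns its level on average: $\ \mathbb E_z\sum_{n<\tau}\gamma^n\mu(z_n)=\mathbb E_z\sum_{n<\tau}\gamma^n g(z)$.*

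*(b) $\mathrm{OPT}=\mathbb E\sum_{t\ge0}\gamma^tG_t$.*

These are textbook facts about bandits without payments. For completeness, Section 5 reproduces their proof.

## 3. MAIN RESULT AND PROOF

Suppose INDEX is about to start a run at time $s$. The largest index is then $G_s$, so (2) gives $(1-\gamma)G_s\le x_s\le G_s$. Define the *price* $p\in[0,1]$ of the run by
$$x_s=(1-\gamma+\gamma p)\,G_s,\tag{4}$$
taking $p=0$ if $G_s=0$.

A *quitting policy with threshold* $u\in[0,1]$ follows INDEX before a time $T\le\infty$ and is myopic from $T$ on. An initial coin toss, of any bias, selects one of two rules:

- $T$ is the starting time of the first run with price $>u$;
- $T$ is the starting time of the first run with price $\ge u$.

The policy's *share* is
$$a=\frac1{\mathrm{OPT}}\ \mathbb E\sum_{t<T}\gamma^tG_t\ \in[0,1].$$

**Proof of Theorem 1.1.** Achievability rests on the following lemma, proved in Section 4.

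**LEMMA 3.1.** *A quitting policy with threshold $u$ and share $a$ satisfies*
$$C\le\gamma ua\cdot\mathrm{OPT},\qquad R\ge\bigl(1-\gamma(1-u)(1-a)\bigr)\cdot\mathrm{OPT}.$$

Suppose $\sqrt b+\sqrt{1-\rho}\ge\sqrt\gamma$. Replacing $b$ by $\min(b,\gamma)$ preserves this inequality, so assume $b\le\gamma$. We first find a quitting policy with $\gamma ua=b$.

Let $P_t$ be the largest price among the runs that INDEX starts at or before time $t$. By Lemma 2.1(b),
$$F(u)=\frac1{\mathrm{OPT}}\ \mathbb E\sum_{t\ge0}\gamma^tG_t\,\mathbf 1[P_t\le u]$$
is the distribution function of a probability measure on $[0,1]$. The two quitting rules have shares $F(u)$ and $F(u-)$, and the coin yields any share in between. Take the least $u\in[0,1]$ with $\gamma uF(u)\ge b$. It exists because $F$ is right-continuous and $F(1)=1$. Then $\gamma uF(u-)\le b\le\gamma uF(u)$, so some bias gives $\gamma ua=b$.

For this policy, Lemma 3.1 and the AM–GM inequality give
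$$\begin{aligned}
\sqrt b+\sqrt{1-R/\mathrm{OPT}}
&\le\sqrt\gamma\,\Bigl(\sqrt{ua}+\sqrt{(1-u)(1-a)}\Bigr)\\
&\le\sqrt\gamma\,\Bigl(\frac{u+a}2+\frac{2-u-a}2\Bigr)=\sqrt\gamma .
\end{aligned}$$
Thus $R\ge\rho\cdot\mathrm{OPT}$, while $C\le b\cdot\mathrm{OPT}$.

For the converse, Section 6 shows that both bounds of Lemma 3.1 can be reversed.

**LEMMA 3.2.** *For each $u\in[0,1]$, there is a sequence of instances with $(1-\gamma)\mathrm{OPT}\to1$ in which every policy satisfies, for some $a\in[0,1]$,*
$$(1-\gamma)C\ge\gamma ua,\qquad(1-\gamma)R\le1-\gamma(1-u)(1-a).$$

Suppose $\sqrt b+\sqrt{1-\rho}<\sqrt\gamma$, and choose $u$ with
$$\sqrt{b/\gamma}<u<1-\sqrt{(1-\rho)/\gamma}.$$
The reward bound of Lemma 3.2 implies $(1-\gamma)\mathrm{OPT}\le1$. A policy with $C\le b\cdot\mathrm{OPT}$ therefore has $\gamma ua\le b<\gamma u^2$. Hence $a<u$, and
$$(1-\gamma)R\le1-\gamma(1-u)^2<\rho .$$
The middle term depends on neither the policy nor the instance. Far enough along the sequence, every policy within budget thus has $R<\rho\cdot\mathrm{OPT}$. □

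## 4. BEFORE AND AFTER QUITTING: PROOF OF LEMMA 3.1

*Payments.* Consider a run of level $G$ started before $T$. Its price is at most $u$. The idle arms do not move, so by (4) their means are at most $(1-\gamma+\gamma u)G$ throughout the run. At each pull the active arm has index at least $G$, so by (2) its mean is at least $(1-\gamma)G$. Each pull therefore costs at most $\gamma uG$. Nothing is paid from $T$ on, so
$$C\le\gamma u\ \mathbb E\sum_{t<T}\gamma^tG_t=\gamma ua\cdot\mathrm{OPT}.$$

*Rewards before $T$.* The policy decides whether to play a run at its start, and never interrupts one. Apply Lemma 2.1(a) conditionally on the history at the start of each run played. Summing over runs gives
$$\mathbb E\sum_{t<T}\gamma^ty_t=\mathbb E\sum_{t<T}\gamma^tG_t=a\cdot\mathrm{OPT}.$$

*Rewards from $T$ on.* If $T<\infty$, the declined run has price at least $u$. By (4) and (3), $x_T\ge(1-\gamma+\gamma u)G_t$ for every $t\ge T$. Myopic play has $y_t=x_t$, and the submartingale property gives
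$$\mathbb E\bigl[x_t\mathbf 1[T\le t]\bigr]\ \ge\ \mathbb E\bigl[x_T\mathbf 1[T\le t]\bigr]\ \ge\ (1-\gamma+\gamma u)\,\mathbb E\bigl[G_t\mathbf 1[T\le t]\bigr].$$
Multiply by $\gamma^t$ and sum over $t$. By Lemma 2.1(b), the reward from $T$ on is at least $(1-\gamma+\gamma u)(1-a)\cdot\mathrm{OPT}$. In total,
$$R/\mathrm{OPT}\ \ge\ a+(1-\gamma+\gamma u)(1-a)=1-\gamma(1-u)(1-a).\qquad\square$$

## 5. THE CLASSICAL INDEX FACTS: PROOF OF LEMMA 2.1

Nothing in this section is new. Part (a) is standard optimal stopping, and part (b) is the argument of Weber [1992].

**Part (a).** Put $h=g(z)$, and for each state $w$ of the arm let
$$\phi(w)=\sup_{\sigma\ge1}\ \mathbb E_w\sum_{n<\sigma}\gamma^n(\mu(z_n)-h)\ \le\ \frac{\mu(w)}{1-\gamma}.$$
By (1), $\phi(z)=0$, and $\phi(w)>0$ exactly when $g(w)>h$. After the first pull one may stop or continue, so
$$\phi(w)=\mu(w)-h+\gamma\,\mathbb E_w\max\{\phi(z_1),0\}.$$
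(On a general state space, this equation and the measurability of $\phi$ and $g$ follow by taking increasing limits of finite-horizon values.) Iterating $N$ times from $z$ gives
$$0=\mathbb E_z\sum_{n<\min(\tau,N)}\gamma^n(\mu(z_n)-h)+\gamma^N\,\mathbb E_z\bigl[\phi(z_N)\mathbf 1[\tau>N]\bigr].$$
The last term lies between $0$ and $\gamma^N\mu(z)/(1-\gamma)$. Letting $N\to\infty$ proves (a), by dominated convergence.

**Part (b).** Cut each arm's trajectory into consecutive runs. Assign to each pull a fictitious *charge* equal to the level of its run. INDEX incurs the charge $G_t$ at time $t$, and by (a) its reward equals $\mathbb E\sum_t\gamma^tG_t$. Two claims show that no policy earns more.

*No policy incurs a larger discounted charge than INDEX.* Charges are non-increasing along each arm, and INDEX always takes the largest one available. On every realization, it therefore maximizes each partial sum $f_0+\dots+f_N$ of the charges incurred. So it also maximizes
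$$\sum_t\gamma^tf_t=(1-\gamma)\sum_N\gamma^N(f_0+\dots+f_N).$$

*No policy's reward exceeds its expected discounted charge.* Consider the $\ell$-th run of some arm, if it exists, and call its states $z_0,z_1,\dots$. Condition on the policy's coins, the other arms' trajectories, and this arm's trajectory up to $z_0$. Let $n+d_n$ be the time at which the policy makes the pull from $z_n$, with $d_n=\infty$ if it never does or if $n\ge\tau$.

The delay $d_n$ is non-decreasing in $n$ and determined by $z_0,\dots,z_n$. Thus each $\sigma_j=\inf\{n:d_n>j\}$ is a stopping time, and $\gamma^{d_n}=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbf 1[n<\sigma_j]$. The run's expected discounted reward minus its charge is
$$\mathbb E\sum_n\gamma^{n+d_n}\bigl(\mu(z_n)-g(z_0)\bigr)=(1-\gamma)\sum_{j\ge0}\gamma^j\ \mathbb E\sum_{n<\sigma_j}\gamma^n\bigl(\mu(z_n)-g(z_0)\bigr).$$
By (1), every term of the outer sum is at most 0. Summing over all runs of all arms proves the claim. □

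## 6. A MATCHING LOWER BOUND: PROOF OF LEMMA 3.2

Take an integer $k\ge1/(1-\gamma)$. One *safe* arm always yields $v=1-\gamma+\gamma u\le1$. Each of $k$ *risky* arms is independently a *diamond* with probability $1/k$. A diamond always yields $(1-\gamma)k\ge1$, and any other risky arm always yields 0. An untouched risky arm thus has mean $1-\gamma$, and one pull reveals its type.

Fix a policy. A *trial* is a pull of an untouched risky arm made while no diamond is known. Let $q_t$ be the probability of a trial at time $t$, and put $a=(1-\gamma)\sum_t\gamma^tq_t\in[0,1]$. Each trial costs $v-(1-\gamma)=\gamma u$, so $(1-\gamma)C\ge\gamma ua$.

The first diamond is found at time $t$ with probability $q_t/k$. In that case, the discounted reward from $t$ on is at most $\gamma^tk$. Before the first diamond, trials yield 0 and other pulls yield at most $v$. Hence
$$(1-\gamma)R\le(1-\gamma)\sum_t\gamma^t\bigl(q_t+v(1-q_t)\bigr)=a+v(1-a)=1-\gamma(1-u)(1-a).$$

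In particular, $(1-\gamma)\mathrm{OPT}\le1$. Trying the risky arms in turn and keeping the first diamond earns at least $\sum_{t<k}\gamma^t(1-1/k)^t$. This tends to $1/(1-\gamma)$ as $k\to\infty$, so $(1-\gamma)\mathrm{OPT}\to1$. □

## 7. CONCLUSIONS

The entire worst-case tradeoff, including its boundary, is attained with the ordinary Gittins indices, one threshold and one coin toss. The comparison of optima at different discount factors by Frazier et al. (their Theorem 1.2) is not needed for the characterization, and we have not reproved it.

The proof also explains the constant $\gamma$ in the theorem: it enters the bounds only through the first inequality of (2). Suppose all states of an instance satisfy $\mu\ge(1-\delta)g$ for some $\delta\in(0,\gamma]$. Defining prices with $\delta$ in place of $\gamma$, the same argument attains on that instance every pair with $\sqrt b+\sqrt{1-\rho}\ge\sqrt\delta$.

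As in the original theorem, the budget holds in expectation. Frazier et al. ask what is possible when it must hold on every realization, and our argument does not answer that question.
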